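# Classifier Anonymization Trains a Linear Feature Extractor on Order-$k$ Problems from $\tilde O(d^{(k+3)/2})$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-extractor Optimization through Classifier Anonymization (FOCA) trains features against weak classifiers that are refitted on a tiny batch at every step. We prove that it can learn features from far fewer samples than the $d^{k-1}$ associated with ordinary gradient training.

We use a linear extractor, a two-unit ELU classifier and a linear loss. Two balanced classes in $\mathbb R^d$ differ only in a hidden component of fixed dimension, and their moments agree below order $k$. The rest of the input is an independent sub-Gaussian vector with unknown law and norm of order $\sqrt d$. With a small initialization, a small constant step and early stopping, the original FOCA algorithm concentrates the Gram matrix of the extractor on the hidden subspace. It runs in polynomial time on a fixed dataset of size $\tilde O(d^{(k+3)/2})$.

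For one centered hidden direction, Gaussian nuisance and $k\ge3$, joint gradient flow on the same network fails to amplify that direction with up to $d^{k-1}/\mathrm{polylog}(d)$ samples. This holds from an orthogonal initialization, for any weight decay, as long as the pre-activations stay below the scale at which FOCA stops.

## 1 Introduction

A feature extractor and a classifier that are trained together can come to depend on each other's accidental details (Yosinski et al., 2014). Sato et al. (2019) proposed FOCA to prevent this *co-adaptation*. At each step, FOCA fits a new classifier to a few samples, updates the extractor against it, and discards it. Sato et al. showed that, for linear classifiers, class-separable features that minimize all sample-wise losses at once are point-like. That result describes an optimum on the training set. It leaves open the claim that motivates the method, which concerns unseen data.

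We ask two questions: a) *Can anonymization learn features that generalize, at sample sizes where joint optimization follows noise?* b) *Why should it help that the classifiers are weak?*

A standard test for feature learning is a label that depends on a hidden direction in $\mathbb R^d$, with class moments that first differ at order $k$. For Gaussian inputs and $k\ge3$, online SGD on a single unit needs about $d^{k-1}$ samples in its usual range of step sizes (Ben Arous et al., 2021). Barzilai and Shamir (2026) prove limitations of SGD for other architectures. The guarantee of Bietti et al. (2022) for gradient flow on a fixed dataset uses about $d^k$ samples. Reusing data can help by implicitly transforming the labels (Lee et al., 2024), but every transformation of a binary label is affine. Statistical-query and low-degree algorithms need about $d^{k/2}$ samples (Damian et al., 2024).

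For the first question, we prove that FOCA succeeds with $\tilde O(d^{(k+3)/2})$ samples in the setting described in the abstract (Theorem 3.6). The exponent is within $3/2$ of the low-degree bound. It is below $k-1$ for $k\ge6$, and about half of it for large $k$. Suppose further that there is one hidden direction, that the hidden variable has a density, and that the nuisance is orthogonal to it. Then a new classifier comes arbitrarily close to the Bayes error from a number of labels independent of $d$ (Section 4.1). Section 4.3 gives the matching comparison with joint gradient flow, restricted to Gaussian nuisance and small pre-activations.

For the second question, we show that *anonymization squares the sampling error*. An ordinary empirical gradient has error of order $n^{-1/2}$. The FOCA gradient takes a difference between the classes twice, once through the sample being classified and once through the batch that produced the classifier. Its $n^{-1/2}$ error is therefore proportional to the signal, and the remaining error is of order $1/n$ (Lemma 3.4). Weakness matters here. With Gaussian nuisance and the same regularization, a classifier fitted to the entire dataset makes the extractor learn a noise direction (Section 4.2).

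The closest earlier mechanism is the pairwise Hermite U-statistic of Damian et al. (2025), a spectral estimator that attains the exponent $k/2$. Gradient methods designed for the purpose also attain $k/2$, by smoothing the loss or perturbing the weights (Damian et al., 2023; Chen et al., 2025). These methods use Gaussian inputs and functions with vanishing low-order Hermite components. We do not improve their exponent in that setting. Our result uses a standard activation, needs no knowledge of the nuisance law, and concerns the last iterate of an existing multi-pass algorithm. Moment methods for independent non-Gaussian nuisance go back to Vempala and Xiao (2011). Fast rates for U-statistics with a small first projection are classical; see Clémençon et al. (2008) for their use in learning.

## 2 Optimization Methods

### 2.1 Joint Optimization

The dataset $\mathcal D$ consists of $n$ independent samples from each class $y=\pm1$. The extractor is $x\mapsto Fx$, with $F\in\mathbb R^{d_F\times d}$ and $d_F\ge d$. The classifier and the loss are
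$$C_\theta(z)=\sigma(\theta_+\cdot z)-\sigma(\theta_-\cdot z),\qquad L(C,y)=-yC .$$
Up to a constant, $L$ is the unhinged loss of van Rooyen et al. (2015). Joint optimization descends the average of $L(C_\theta(Fx),y)$ over $\mathcal D$ in both $F$ and $\theta$.

We place three restrictions on the activation.

1. $\sigma'$ is nondecreasing and 1-Lipschitz.
2. $\sigma(s)=s$ for $s\ge1$.
3. On $(-\infty,1)$, $\sigma$ is smooth, $0<\sigma'(s)\le e^s$, and $|\sigma^{(j)}(s)|\le C_j\sigma'(s)$ for $j\ge2$.

The shifted ELU (Clevert et al., 2016), equal to $e^{s-1}$ for $s\le1$ and to $s$ otherwise, satisfies all three.

### 2.2 FOCA with One Sample per Class

The weak classifier of a batch $b$ is
$$\theta_b=\arg\min_\theta\ \frac1{|b|}\sum_{(x,y)\in b}L(C_\theta(Fx),y)+\frac14|\theta|^2. \tag{1}$$

**Algorithm 1** (Sato et al., 2019). Repeat the following steps.

1. Draw a batch $b=\{x_+,x_-\}$, with one uniform sample from each class of $\mathcal D$.
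2. Compute $\theta_b$ from Eq. (1).
3. Draw $(x,y)$ uniformly from $\mathcal D$.
4. Set $F\leftarrow F-\eta\,\partial L(C_{\theta_b}(Fx),y)/\partial F$, holding $\theta_b$ fixed.

Afterwards, a secondary optimization fits a final classifier, possibly of another form, to the frozen features.

## 3 Mathematical Properties

We first solve Eq. (1). We then state our conditions, prove four lemmas about the updates, and deduce the theorem.

For $B\ge0$, let $\beta(s,B)\in(0,1]$ be the solution of $\beta=\sigma'(s-\beta B)$. The map $\beta\mapsto\beta-\sigma'(s-\beta B)$ has slope at least one. Hence the solution is unique and is 1-Lipschitz in each argument.

**Lemma 3.1.** *Let $z_\pm=Fx_\pm$, and suppose each has distance at least 3 from the line spanned by the other. Then Eq. (1) has the unique solution*
$$\theta_\pm=z_\pm-\beta(z_+\cdot z_-,\,|z_\mp|^2)\,z_\mp .$$
*Moreover, $B\,\beta(s,B)\le1+\log B$ whenever $s\le1\le B$.*

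*Proof.* The problem separates over the two units. The vector $\theta_+$ minimizes the coercive function
$$R(\theta)=-\sigma(\theta\cdot z_+)+\sigma(\theta\cdot z_-)+|\theta|^2/2 .$$
Since $\sigma\ge1-e$, we have $R(\theta)\ge-e$ whenever $\theta\cdot z_+\le1$. Let $\hat z$ be the component of $z_+$ orthogonal to $z_-$. Then $R(\hat z)\le1-|\hat z|^2/2<-e$. So every minimizer has $\theta\cdot z_+>1$, and stationarity gives $\theta=z_+-\sigma'(\theta\cdot z_-)z_-$. This is the stated formula, and $\theta_-$ is symmetric.

For the last claim, $\beta\le e^{1-\beta B}$. If $\beta B>1+\log B$, this gives $\beta B<1$, a contradiction. ∎

Put
$$\ell=\log d,\qquad r=\ell^{-4},\qquad \omega_0=\ell^{-5}d^{-1/2}.$$
A quantity is *negligible* if it decays faster than every power of $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\|\cdot\|$ for the operator norm.

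Fix $k\ge2$, $p\ge1$ and $K\ge1$, and let $d$ be large. We assume the following.

**(C1)** The labels are equiprobable, and $x=Ug+\xi$, where $U\in\mathbb R^{d\times p}$ has orthonormal columns. The law of $(g,y)$ is fixed, and $g$ is sub-Gaussian.

**(C2)** The vector $\xi$ is independent of $(g,y)$. It satisfies $\mathbb E e^{(q\cdot\xi)^2/K^2}\le2$ for every unit vector $q$, and $|\xi|^2\ge d/K$ w.o.p.

**(C3)** $\mathbb E[y\,g^{\otimes j}]=0$ for $j<k$, and $T=\mathbb E[y\,g^{\otimes k}]\ne0$. Also $\kappa=\sigma^{(k)}(0)>0$.

**(C4)** The initialization satisfies $\omega_0I\preceq F_0^\top F_0\preceq K\omega_0I$.

**(C5)** The step size is $\eta=d^{-3k-10}$. Every $N=d^{2k+6}$ steps we check whether $\|F^\top F\|_F\ge r$, and stop if so. The sample size $n$ is at most polynomial in $d$.

The shifted ELU has $\kappa=1/e$ for every $k$. For an example with $p=1$, take $g$ standard normal with density $\varphi$, and take $\mathbb E[y\mid g]$ to be a small multiple of $\psi^{(k)}/\varphi$ for a smooth bump function $\psi$. A noiseless example with $p=k$ is $y=\operatorname{sign}(g_1\cdots g_k)$ for standard normal $g$.

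The constants $c,C>0$ may change from line to line. They depend only on the fixed objects above and on the degree of the polynomial in (C5).

**The update matrix.** Let $M=F^\top F$, and define
$$a(x',x'')=x'-\beta(x'^\top Mx'',\,x''^\top Mx'')\,x''.$$
With $a_+=a(x_+,x_-)$ and $a_-=a(x_-,x_+)$, set
$$w(x;x_+,x_-)=\sigma'(x^\top Ma_+)\,a_+-\sigma'(x^\top Ma_-)\,a_- .$$
This function is antisymmetric in $(x_+,x_-)$. It has the form $\Lambda_1x_++\Lambda_2x_-$ with scalars $|\Lambda_i|\le2$. Whenever Lemma 3.1 applies, a step of Algorithm 1 is
$$F\leftarrow F(I+\eta\Gamma),\qquad \Gamma=y\,w(x;x_+,x_-)\,x^\top. \tag{2}$$
Let $\hat G(M)$ be the mean of $\Gamma$ over the draws from $\mathcal D$. Let $G(M)$ be its mean over independent draws from the population.

We work on the set
$$\mathcal M=\{M:\ M\succeq\omega_0I/2,\ \|M\|_F\le2r\},$$
and write $\omega=\|MU\|$ and $A=U^\top MU$. Since $\omega\ge\omega_0/2$, negligible terms can be absorbed into powers of $\omega$.

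Fix $M\in\mathcal M$. Let $x,x'$ be independent, each a sample of either class or a copy of $\xi$. Jensen's inequality over the singular vectors shows that $|Mx|$ and $|U^\top Mx|$ have sub-Gaussian norms $O(r)$ and $O(\omega)$. Together with (C2), this gives, w.o.p.,
$$c\sqrt d\le|x|\le C\sqrt d,\quad |Mx|\le r\ell,\quad |U^\top Mx|\le\omega\ell,\quad |x^\top Mx'|\le\ell^{-2}. \tag{3}$$

Let $\bar T$ be $T$ reshaped as a $p\times p^{k-1}$ matrix, and put
$$S(A)=\bar TA^{\otimes(k-1)}\bar T^\top\succeq0 .$$

**Lemma 3.2.** *Let $c_k=2\kappa/(k-1)!$. For every $M\in\mathcal M$,*
$$\|G(M)-c_k\,US(A)U^\top\|\le Cr\omega^{k-1}.$$

*Proof.* Let $h(v)=\mathbb E[y\,\sigma'(v\cdot x)\,x]$. Take $|v|\le1/\ell$ and put $m=U^\top v$. Both $|v\cdot\xi|$ and $|m\cdot g|$ are at most $1/4$ w.o.p., and then
$$\sigma'(v\cdot x)=\sum_{j=0}^{k-1}\sigma^{(j+1)}(v\cdot\xi)\frac{(m\cdot g)^j}{j!}+O(|m\cdot g|^k).$$
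Multiply by $y\,(q\cdot Ug+q\cdot\xi)$ for a unit vector $q$, and average over $(g,y)$ first. By (C3), the only surviving term of the sum is $j=k-1$, paired with $q\cdot Ug$. Since $\sigma^{(k)}(v\cdot\xi)=\kappa+O(|v\cdot\xi|)$,
$$h(v)=\tfrac12c_k\,U\bar T\,m^{\otimes(k-1)}+O(|v|\,|m|^{k-1})+\text{negligible}. \tag{4}$$

We have
$$G=\mathbb E\big[a_+h(Ma_+)^\top-a_-h(Ma_-)^\top\big].$$
By Eq. (3), Eq. (4) applies w.o.p. to $v=Ma_\pm$, and $|h|\le C$ always. Test $G$ against two unit vectors. By Hölder's inequality, the error in Eq. (4) contributes $O(r\omega^{k-1})$.

Lemma 3.1 and Eq. (3) give $\beta\le d^{-1/3}$ w.o.p. So replacing $a_\pm$ by $x_\pm$ costs a further $O(d^{-1/3}\omega^{k-1})$. What remains is
$$c_k\,\mathbb E\Big[y\,x\,\big(U\bar T(U^\top Mx)^{\otimes(k-1)}\big)^\top\Big].$$
Conditions (C1)–(C3) give $\mathbb E[y\,x^{\otimes k}]=U^{\otimes k}T$, so this equals $c_kUS(A)U^\top$. ∎

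The next lemma is where anonymization enters. The input gradient of an individual weak classifier is not small, but its average over batches is as small as the signal.

**Lemma 3.3.** *Let $M\in\mathcal M$, let $q'$ be a unit vector, and let $x$ be a sample of either class. Then the function $x\mapsto\mathbb E_{x_+,x_-}[q'\cdot w(x;x_+,x_-)]$ has $L^2$ norm at most $\ell^C\omega^{k-1}$.*

*Proof.* By antisymmetry, the mean of $w(x;x',x'')$ is zero when both $x'$ and $x''$ come from class $-1$. The quantity to be bounded is therefore
$$2\,\mathbb E\big[y'\,q'\cdot w(x;Ug+\xi',x'')\mid x\big],$$
where $(Ug+\xi',y')$ is a population sample and $x''$ comes from class $-1$.

Condition on $(x,\xi',x'')$. We may assume that these vectors satisfy Eq. (3) and that $|q'\cdot\xi'|,|q'\cdot x''|\le\ell$. The complementary event contributes negligibly in $L^2$. Write $x'=Ug+\xi'$.

Call a function of $g$ *slow* if its derivatives of each order $0\le j\le k-1$ are at most $\ell^C\omega^j$ on the ball $|g|\le\ell$. Sums and products of slow functions are slow. So is the composition of slow functions with a function whose value and derivatives are at most $\ell^C$.

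The functions $x^\top Mx'$ and $x''^\top Mx'$ are affine in $g$ with gradient at most $\omega\ell$. They are slow, and bounded by $1/4$ on the ball.

The function $B=x'^\top Mx'$ is quadratic in $g$, with gradient $O(\omega\ell)$ and Hessian $O(\omega)$. Also
$$1/B\le C/(\omega_0d)\le C\ell^{10}\omega .$$
Hence $\log B$ is slow.

Next, $\beta(s,B)=\sigma'(t)$, where $t$ solves $t+B\sigma'(t)=s$. In our range $|s|\le1/4$ and $1\le B\le Cd$, so $t<1$. At the solution, the derivatives of $t+B\sigma'(t)$ in $(t,\log B)$ up to order $k$ are at most $C(1+B\beta)\le C\ell$, by Lemma 3.1. The derivative in $t$ is at least one. Implicit differentiation shows that $\beta$ has derivatives at most $\ell^C$ in $(s,\log B)$.

Thus both coefficients $\beta$ in $w$ are slow. Both arguments of $\sigma'$ in $w$ are slow and lie in $[-1/2,1/2]$. It follows that
$$q'\cdot w=\Lambda_1(g)\,(q'\cdot x')+\Lambda_2(g)\,(q'\cdot x'')$$
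with $\Lambda_1$ and $\Lambda_2$ slow.

Replace each $\Lambda_i$ by its Taylor polynomial of degree $k-2$ at $g=0$. The error is at most $\ell^C\omega^{k-1}$ on the ball, and its expectation outside the ball is negligible. The result is a polynomial in $g$ of degree at most $k-1$. Its correlation with $y'$ vanishes by (C3). ∎

We use the inequality of Arcones (1995) in the following form. Let $\mathcal U_n$ be the U-statistic of a bounded symmetric kernel $f$ of order three on i.i.d. variables $Z_1,\dots,Z_n$. Let $s^2=\operatorname{Var}\mathbb E[f\mid Z_1]$. For an absolute constant $C$ and every $t>0$,
$$\Pr\Big(|\mathcal U_n-\mathbb Ef|>C\big(s\sqrt{t/n}+\|f\|_\infty\,t/n\big)\Big)\le4e^{-t}. \tag{5}$$

**Lemma 3.4.** *If $n\ge d^2\ell^2$, then w.o.p., simultaneously for all $M\in\mathcal M$,*
$$\|\hat G(M)-G(M)\|\le\ell^C\Big(\omega^{k-1}\sqrt{d^2/n}+d^2/n\Big).$$

*Proof.* Fix $M$ and unit vectors $q,q'$, and put $t=d^2\ell^2$. We have
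$$q'^\top\Gamma q=y\,(\Lambda_1\,q'\cdot x_++\Lambda_2\,q'\cdot x_-)\,(q\cdot x).$$
Let $\gamma$ be this expression with the three displayed projections clipped to $[-\ell,\ell]$. Then $|\gamma|\le4\ell^2$. For independent population samples, clipping makes a negligible change in $L^2$.

*Concentration.* Pair the data as $Z_i=(x_i^+,x_i^-)$. Let $f(Z_1,Z_2,Z_3)$ be the average over $y=\pm1$ of $\gamma$, evaluated at $x=x_1^y$, $x_+=x_2^+$ and $x_-=x_3^-$. The empirical mean of $\gamma$ is $n^{-3}\sum f(Z_i,Z_j,Z_l)$. It differs from the U-statistic of the symmetrized kernel by $O(\ell^2/n)$.

By Lemma 3.3, $\mathbb E[f\mid Z_1]$ has $L^2$ norm at most $\ell^C\omega^{k-1}$. In $\mathbb E[f\mid Z_2]$ and $\mathbb E[f\mid Z_3]$, the pair $(x,y)$ is averaged out, so Eq. (4) gives the same bound. By Eq. (5), except with probability $4e^{-t}$, the empirical mean of $\gamma$ is within the claimed distance of $q'^\top Gq$.

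*Removing the clipping.* Let $e_q(x)=(|q\cdot x|-\ell)_+$. The quantity $\mathbb E\exp e_q(x)-1$ is negligible, and $n$ is polynomial. So in each class $\sum_ie_q(x_i)\le t$, except with probability $2e^{-t}$. The same holds for $q'$. On these events the empirical mean of $|q\cdot x|$ is at most $2\ell$. Since
$$|q'^\top\Gamma q-\gamma|\le2\big(e_{q'}(x_+)+e_{q'}(x_-)\big)|q\cdot x|+4\ell\,e_q(x),$$
clipping changes the empirical mean by at most $C\ell t/n$.

*Uniformity.* All samples have norm $O(\sqrt d)$ w.o.p. Since $\beta$ and $\sigma'$ are Lipschitz, $\Gamma$ is then $O(d^3)$-Lipschitz in $M$. The same holds for $G$ by moment bounds. Take a net of the triples $(M,q,q')$ with mesh $d^{-C_1}$, where $C_1$ is large enough that the discretization error is below $1/n$. The logarithm of its size is $O(d^2\ell)=o(t)$, so a union bound finishes the proof. ∎

The last lemma is deterministic. It also holds for $k=1$, which we use in Section 4.2.

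**Lemma 3.5.** *Fix $k\ge1$ and a symmetric tensor $T\neq0$. Let $0<\tau\le\varepsilon=\ell^{-3}$, and let $F_0$ satisfy (C4). Suppose that, until $\|M_j\|_F\ge r$ and whenever $M_j\in\mathcal M$,*
$$F_{j+1}=F_j\big(I+\tau\,US(A_j)U^\top+\tau E_j\big),\qquad\|E_j\|\le\varepsilon\,\|M_jU\|^{k-1}.$$
*Then $\|M_j\|_F\ge r$ occurs within $C\ell\,\omega_0^{1-k}/\tau$ steps, and all iterates until then lie in $\mathcal M$. At the first such step, $\|M\|_F\le(1+C\varepsilon)r$ and*
$$\|M-UAU^\top\|_F\le Cr\ell^{-1/2},\qquad\langle T,A^{\otimes k}T\rangle\ge c\,r^k. \tag{6}$$

*Proof.* Put $X=FU$, $\rho=\|X\|_F$, $Y=X/\rho$ and $Q=I-UU^\top$. The polynomial
$$J(X)=\langle T,(X^\top X)^{\otimes k}T\rangle$$
is homogeneous of degree $2k$, and $\nabla J(X)=2kXS(X^\top X)$. By (C4), $J(Y_0)\ge(Kp)^{-k}|T|^2$. Call this lower bound $2J_0$.

Assume that for all $i\le j$,
$$M_i\in\mathcal M,\quad\|M_i\|_F<r,\quad\|F_i\|\le(2+\sqrt K)\rho_i,\quad J(Y_i)\ge J_0. \tag{7}$$
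This holds for $j=0$. Put $\delta_i=\tau\rho_i^{2k-2}\le\varepsilon$. Since $\|M_iU\|\le C\rho_i^2$, we have $\tau\|E_i\|\le C\varepsilon\delta_i$. Thus
$$X_{i+1}/\rho_i=Y_i+\frac{\delta_i}{2k}\nabla J(Y_i)+O(\varepsilon\delta_i).$$
Taking radial and tangential components gives
$$\log(\rho_{i+1}/\rho_i)=\delta_iJ(Y_i)+O(\varepsilon\delta_i)\ge c\delta_i,$$
$$J(Y_{i+1})=J(Y_i)+\frac{\delta_i}{2k}\big\|\nabla J(Y_i)-2kJ(Y_i)Y_i\big\|_F^2+O(\varepsilon\delta_i).$$
So $\rho_i$ increases. As $\sqrt{\omega_0}\le\rho_0\le\rho_{j+1}\le1$, we obtain
$$\sum_{i\le j}\delta_i\le C\ell. \tag{8}$$

We now check Eq. (7) at step $j+1$.

- By Eq. (8), $J(Y_{j+1})\ge2J_0-C\varepsilon\ell\ge J_0$.
- Since $S\succeq0$, step $i$ multiplies the smallest singular value of $F$ by at least $1-C\varepsilon\delta_i$. Hence $M_{j+1}\succeq\omega_0I/2$.
- We have $F_{i+1}Q=F_iQ+\tau F_iE_iQ$. Therefore $\|F_{j+1}Q\|\le\sqrt{K\omega_0}+C\varepsilon\ell\rho_{j+1}$, which gives $\|F_{j+1}\|\le(2+\sqrt K)\rho_{j+1}$.
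- A single step gives $\|M_{j+1}\|_F\le(1+C\varepsilon)r$.

So Eq. (7) persists until $\|M\|_F\ge r$. Since $\delta_i\ge\tau\omega_0^{k-1}$, Eq. (8) bounds the number of steps.

Let $\|\cdot\|_4$ be the Schatten 4-norm, so that $\|F\|_4^2=\|M\|_F$. At the stopping step, the recursion for $FQ$ yields
$$\|FQ\|_4\le(K\omega_0\sqrt d)^{1/2}+C\varepsilon\ell\sqrt r\le C\sqrt{r/\ell}.$$
Hence $\|M-UAU^\top\|_F\le2\|F\|_4\|FQ\|_4\le Cr\ell^{-1/2}$. Finally $\rho^2\ge\|A\|_F\ge r/2$, so $J(X)\ge J_0(r/2)^k$. ∎

**Theorem 3.6.** *Assume (C1)–(C5). There is a constant $C_0$ such that, if*
$$n\ge d^{(k+3)/2}\log^{C_0}d,$$
*then w.o.p. Algorithm 1 stops within $d^{4k+10}$ steps, and its last iterate satisfies Eq. (6). In particular, for $p=1$ and $U=u$,*
$$\big\|F^\top F/r-uu^\top\big\|_F\le C(\log d)^{-1/2}. \tag{9}$$

*Proof.* The dataset satisfies Lemma 3.4 w.o.p. Also w.o.p., every sample has norm between $c\sqrt d$ and $C\sqrt d$, and $|x_+\cdot x_-|\le C\ell\sqrt d$ for every pair from opposite classes. Each member of such a pair is then at distance at least $c\sqrt d$ from the line through the other. Consequently Lemma 3.1 and Eq. (2) apply to every batch whenever $M\succeq\omega_0I/4$. Fix such a dataset.

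Divide the steps into blocks of length $N$, and put $\tau_0=N\eta=d^{-k-4}$. Consider a block that starts at $M\in\mathcal M$. Since $\|\Gamma\|\le Cd$, every partial product of updates in the block is $I+O(\tau_0d)$. So Eq. (2) applies throughout the block. Since $\Gamma$ is $O(d^3)$-Lipschitz, the block multiplies $F$ by
$$I+\tau_0\Big(\frac1N\sum_{i=1}^N\Gamma_i(M)+O(\tau_0d^4)\Big).$$

Given the past, the matrices $\Gamma_i(M)$ are i.i.d. with mean $\hat G(M)$. By Hoeffding's inequality on each entry, their average is within $Cd^2\ell/\sqrt N\le d^{-k}$ of $\hat G(M)$ w.o.p. A union bound covers the first $d^{2k+4}$ blocks.

By Lemmas 3.2 and 3.4, each of these blocks has the form in Lemma 3.5, with $\tau=c_k\tau_0$ and
$$\|E\|\le Cr\omega^{k-1}+\ell^C\Big(\omega^{k-1}\frac d{\sqrt n}+\frac{d^2}n\Big)+Cd^{-k}.$$
We have $\omega^{k-1}\ge\ell^{-C}d^{-(k-1)/2}$. So for $C_0$ large enough, the right side is at most $\varepsilon\omega^{k-1}$. Lemma 3.5 now gives Eq. (6) within $C\ell\,\omega_0^{1-k}/\tau\le d^{2k+4}$ blocks.

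For $p=1$, Eq. (6) and $\|M\|_F=(1+O(\varepsilon))r$ give $A/r=1+O(\ell^{-1/2})$. This proves Eq. (9). ∎

The quantity $\langle T,A^{\otimes k}T\rangle$ equals $|\mathbb E[y\,(Fx)^{\otimes k}]|^2$, the squared order-$k$ contrast between the classes in feature space. Relative to $\|M\|_F^k$, it grows from $O(d^{-k/2})$ to a constant. Meanwhile, directions outside the hidden subspace cease to affect inner products between independent test features, although they can still contribute to feature norms. For $p>1$, the theorem does not assert that every hidden direction is retained.

## 4 Test Performance and Comparison

In this section $p=1$, $U=u$ and $\xi\perp u$. Thus $g=u\cdot x$ carries all the information about the label.

### 4.1 Classifiers Trained on Small Datasets

**Motivation.** Sato et al. observed that very small datasets suffice for the secondary optimization on FOCA features. We prove a version of this observation.

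**Procedure.** Draw one fresh anchor $x_0$ and $m$ fresh labeled samples. Assign to each input the score $\langle Fx_0,Fx\rangle$. Classify by a majority vote of the $j$ samples with the nearest scores.

**Corollary 4.1.** *Assume the conditions of Theorem 3.6, and let $g$ have a density. For every $\alpha>0$ there are $m$ and $j$, independent of $d$, such that for all large $d$ the expected test error is at most the Bayes error plus $\alpha$.*

*Proof.* Put $R=M/r-uu^\top$. For fresh samples, Eq. (9) gives
$$\langle Fx_0,Fx\rangle/r=g_0g+x_0^\top Rx,\qquad\mathbb E(x_0^\top Rx)^2\le C\|R\|_F^2\to0 .$$

The expected error of the $j$-nearest-neighbor rule on $\mathbb R$ tends to the Bayes error when $j\to\infty$ and $j/m\to0$ (Stone, 1977). Fix $m$ and an odd $j$ for which this rule, applied to $g$, has excess error at most $\alpha/2$.

Almost surely $g_0\ne0$ and there are no ties among distances. So the scores and the values of $g$ select the same neighbors with probability tending to one. ∎

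### 4.2 A Strong Classifier in Place of the Weak Ones

**Motivation.** Sato et al. argue heuristically that the classifiers must be weak. To examine this, we use $b=\mathcal D$ in Eq. (1) and take full-batch gradient steps in $F$. This is alternating optimization of the regularized joint objective.

For the rest of the paper, put
$$v_\pm=F^\top\theta_\pm,\qquad\hat h(v)=\frac1{2n}\sum_{(x,y)\in\mathcal D}y\,\sigma'(v\cdot x)\,x .$$
The vector $\hat h(0)$ is proportional to the difference of the empirical class means. The population means are equal, so $\hat h(0)$ consists of sampling error alone. If $\xi\sim\mathcal N(0,I-uu^\top)$, then w.o.p.
$$c\sqrt{d/n}\le|\hat h(0)|\le C\sqrt{d/n},\qquad|u\cdot\hat h(0)|\le\ell/\sqrt n. \tag{10}$$

**Proposition 4.2.** *Assume (C1)–(C5), $\xi\sim\mathcal N(0,I-uu^\top)$ and $n\ge d$. Let $e=\hat h(0)/|\hat h(0)|$. Then w.o.p. the procedure above stops with*
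$$\|F^\top F/r-ee^\top\|_F\le C\ell^{-1/2},\qquad|u\cdot e|\le C\ell/\sqrt d.$$
*For fixed $m$ and $j$, the expected test error of the classifier in Section 4.1 tends to $1/2$.*

*Proof.* The empirical second-moment matrix has norm $O(1)$ w.o.p., so $\hat h$ is $C$-Lipschitz. Every minimizer of Eq. (1) satisfies $\theta_\pm=\pm2F\hat h(v_\pm)$. For $M\in\mathcal M$ this gives $|v_\pm|\le4r|\hat h(v_\pm)|$, and hence
$$\hat h(v_\pm)=\hat h(0)+O(r|\hat h(0)|).$$
A gradient step therefore multiplies $F$ by
$$I+2\eta\sum_\pm\hat h(v_\pm)\hat h(v_\pm)^\top=I+4\eta|\hat h(0)|^2\big(ee^\top+O(r)\big).$$
Apply Lemma 3.5 with $k=1$, $T=1$ and $U=e$, and use Eq. (10).

As in Corollary 4.1, the selected neighbors agree with those determined by $e\cdot\xi$, with probability tending to one. The vote of the latter is independent of the test label. ∎

### 4.3 Joint Gradient Flow

**Motivation.** Proposition 4.2 keeps the regularization of Eq. (1), which is strong for a classifier that sees all the data. We now allow any weight decay $\mu\ge0$, including zero, and train both blocks together:
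$$\dot F=\theta_+\hat h(v_+)^\top-\theta_-\hat h(v_-)^\top-\mu F,\qquad\dot\theta_\pm=\pm F\hat h(v_\pm)-\mu\theta_\pm. \tag{11}$$

Start from $F_0^\top F_0=f^2I$, with any $0<f\le r/2$, and from independent uniform unit vectors $\theta_\pm$. Let $t^*\le\infty$ be the first time that $\max_\pm|v_\pm|=r$. The test pre-activations of FOCA have this same scale $r$ when it stops.

**Proposition 4.3.** *Assume (C1)–(C3), $k\ge3$, $\mathbb Eg=0$ and $\xi\sim\mathcal N(0,I-uu^\top)$. Let $d\le n\le d^{k-1}\ell^{-6k}$. For any deterministic $\mu\ge0$, with probability $1-o(1)$, for all $t<t^*$,*
$$|u\cdot v_\pm(t)|\le C\ell/\sqrt d,\qquad|F_tu|\le f+C\ell/\sqrt d.$$

*Proof.* We compare Eq. (11) with an auxiliary flow that does not see the hidden coordinate. The device is in the style of the leave-one-out arguments of Chen et al. (2019). Put $H=\ell^3\sqrt{d/n}$.

*Step 1: a Lipschitz bound.* We claim that w.o.p. $\hat h$ is $H$-Lipschitz and bounded by $H$ on
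$$V=\{v:\ |v|\le2r,\ |u\cdot v|\le\ell^3/\sqrt d\}.$$
By Eq. (10) and convexity of $V$, it suffices to bound by $H$ the absolute empirical mean of $y\,\sigma''(v\cdot x)(q\cdot x)^2$, uniformly over $v\in V$ and unit vectors $q$.

Expand $\sigma''$ to degree $k-3$ in $(u\cdot v)g$, as in Lemma 3.2. The population mean is then $O(|u\cdot v|^{k-2})$ plus a negligible term. This is $o(H)$ by the upper bound on $n$.

For the deviation, first clip $(q\cdot x)^2$ at $\ell^2$. As in Lemma 3.4, an exponential moment of a small multiple of $((q\cdot x)^2-\ell^2)_+$ and a net over $q$ bound the clipping error by $Cd\ell^2/n=o(H)$.

The function $\sigma''$ has bounded variation and vanishes at $-\infty$. So the clipped product is a signed mixture, of total mass $O(\ell^2)$, of indicators of sets
$$\{v\cdot x\ge s\}\cap\{|q\cdot x|>s'\}.$$
These sets have VC dimension $O(d)$. In each class, their empirical frequencies are therefore uniformly within $C\sqrt{d\ell/n}$ of their probabilities w.o.p. (Vapnik and Chervonenkis, 1971). The total deviation is $o(H)$, which proves the claim.

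*Step 2: the auxiliary flow.* In Eq. (11), replace $\hat h$ by
$$\tilde h(v)=\frac1{2n}\sum_i y_i\,\sigma'(v\cdot\xi_i)\,\xi_i .$$
Start from $F_0$ and from the projections of $\theta_\pm$ orthogonal to $e_0=F_0u/f$. Mark this flow with tildes.

Since $\tilde h\perp u$, the linear conditions $\tilde\theta_\pm\perp e_0$, $\tilde Fu\parallel e_0$ and $\tilde F^\top e_0\parallel u$ are preserved. Hence $\tilde v_\pm\perp u$ and $|\tilde F_tu|\le f$ for all $t$.

For $v\perp u$ we have
$$\hat h(v)=\tilde h(v)+\zeta(v)u,\qquad\zeta(v)=\frac1{2n}\sum_iy_ig_i\,\sigma'(v\cdot\xi_i).$$
The $g_i$ are independent and centered, and the auxiliary flow is independent of them. So $\zeta_t=\sum_\pm|\zeta(\tilde v_\pm(t))|$ has expectation $O(n^{-1/2})$. By Markov's inequality, with probability $1-o(1)$,
$$\int_0^\infty e^{-Ht}\zeta_t\,dt\le d^{-1/2}. \tag{12}$$

*Step 3: comparison.* Let $W=\|F\|+|\theta_+|+|\theta_-|$, and let $\Delta$ be the distance between the two flows in this norm. Initially $W\le3$, and $\Delta\le\ell/\sqrt d$ w.o.p.

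Suppose that $t<t^*$, and that $W\le30$ and $\Delta\le\ell^2/\sqrt d$ up to time $t$. Then $|v_\pm-\tilde v_\pm|\le C\Delta$, so all four vectors lie in $V$. Step 1 gives
$$W\le3e^{(2H-\mu)t},\qquad\dot\Delta\le(C_2H-\mu)\Delta+CW\zeta_t,$$
with an absolute constant $C_2\ge3$. There are two cases.

- If $\mu\ge C_2H$, then $W\le3e^{-Ht}$. Eq. (12) gives $\Delta\le C\ell/\sqrt d$ for all $t<t^*$.
- If $\mu<C_2H$, then $W\le3e^2$ for $t\le1/H$. Gronwall's inequality and Eq. (12) give $\Delta\le C\ell/\sqrt d$ for $t<\min(t^*,1/H)$.

In both cases the provisional bounds on $W$ and $\Delta$ are never reached. The claimed inequalities follow on these time intervals.

*Step 4: in the second case, $t^*\le1/H$.* Suppose otherwise. On $[0,c/H]$, with $c$ a small constant, the parameters move by at most $Cc$. So w.o.p. $|\theta_+|^2\ge0.9$ and $|\theta_+\cdot\theta_-|\le0.1$ on this interval. We have
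$$\dot v_+=(|\theta_+|^2I+F^\top F)\,\hat h(v_+)-(\theta_+\cdot\theta_-)\,\hat h(v_-)-2\mu v_+,$$
and $\hat h(v_\pm)=\hat h(0)+O(rH)$. By Eq. (10), the component of $\dot v_+$ along $\hat h(0)$ is at least
$$0.8\,|\hat h(0)|-CrH\ge c'H\ell^{-3}.$$
Thus $v_+$ moves by at least $cc'\ell^{-3}>2r$, a contradiction. ∎

**Comparison.** Take $k\ge6$, $f^2=\omega_0$, and
$$d^{(k+3)/2}\ell^{C_0}\le n\le d^{k-1}\ell^{-6k}.$$
Both Theorem 3.6 and Proposition 4.3 then apply, with the same network, loss, dataset and initial extractor. FOCA multiplies $|Fu|$ by at least $d^{1/4}$. Up to time $t^*$, joint gradient flow multiplies it by at most $1+o(1)$.

## 5 Conclusion

A classifier fitted to one sample per class barely predicts unseen labels. Averaging the gradients of such classifiers nevertheless cancels the leading sampling error. Under (C1)–(C5), this lets FOCA learn hidden features of order $k$ from $\tilde O(d^{(k+3)/2})$ samples. For one hidden direction under the conditions of Corollary 4.1, the features then support near-Bayes classification from a dimension-free number of labels.

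The analysis uses a linear extractor, a linear loss and a very small step size. We have not determined the exact sample exponent of FOCA. Proposition 4.3 does not cover joint training after its pre-activations exceed $r$.
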